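# Optimal Acceleration of Cyclic Proximal Sweeps and Applications to Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many algorithms run through several proximal or gradient steps and then extrapolate. We determine how much such a sweep $T$ can be accelerated when its coefficients are fixed and satisfy a strict matrix inequality. Among deterministic methods that only evaluate $T$, in Hilbert spaces of sufficiently large dimension, the best worst-case order of the residual $\|x-Tx\|$ after $N$ evaluations is exactly $N^{-p}$. The exponent $p\in(1,2]$ is given by an angle that measures the asymmetry of the sweep. It equals $1+2/m$ for a product of $m\ge2$ projections onto closed convex sets, and $3/2$ for a product of two forward–backward operators with step sizes $1/L$. The rate is attained by a strongly convergent viscosity algorithm with inertia of fractional order, provided only that $T$ has a fixed point. We apply the result to bilevel problems with two composite inner objectives.

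**Keywords:** convex bilevel optimization; cyclic projections; fractional inertia; viscosity approximation; oracle complexity

## 1. Introduction

Medical records are often divided among hospitals that cannot pool them. A classifier can then be trained by passing it from one site to the next, with each site updating it on its own data [1]. Suppose a coordinator chooses the model that enters each round and sees only the model that returns. How much can the coordinator speed up the process?

A mathematical model is the bilevel problem

$$\min_{x\in\Gamma}\mathcal F(x),\qquad \Gamma=\arg\min(\phi_1+\psi_1)\cap\arg\min(\phi_2+\psi_2), \tag{1}$$

in a real Hilbert space $\mathcal H$. Here $\mathcal F$ is $\rho$-strongly convex with an $L_{\mathcal F}$-Lipschitz gradient, $\phi_j$ is convex with an $L_j$-Lipschitz gradient, and $\psi_j$ is proper, convex and lower semicontinuous.

For one inner objective, Sabach and Shtern [2] introduced BiG-SAM, a form of the viscosity method [3], and Shehu et al. [4] added inertia. In 2022, Thongpaen et al. [5] treated two inner objectives. With constant inner parameters, their method uses the mappings

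$$U_j=\operatorname{prox}_{\lambda_j\psi_j}(I-\lambda_j\nabla\phi_j),\qquad T_j=\beta_jI+(1-\beta_j)U_j,\qquad T=T_2T_1. \tag{2}$$

**Algorithm 1** (Inertial viscosity method [5]). With safeguarded inertial parameters $\mu_k$, compute
$$w_k=T\big(x_k+\mu_k(x_k-x_{k-1})\big),\qquad x_{k+1}=w_k-\alpha_k\sigma\nabla\mathcal F(w_k).$$

The analysis in [5] concerns strong convergence, and the evidence for acceleration is numerical. Accelerated rates have since been proved for a single composite inner objective [6–8].

For a general nonexpansive mapping, viscosity and Halpern iterations give $\|x_N-Tx_N\|=O(N^{-1})$ [2,9], and this order is optimal [10]. For one forward–backward operator, $O(N^{-2})$ is attainable [11]. Longer sweeps lack the objective function on which the latter result rests. Indeed, Baillon et al. [12] showed that the cycles of three or more projections have no variational characterization. Linear problems can be treated by spectral methods and polynomial acceleration [13,14]. For a product of three nonlinear projections, however, we know of no earlier method that only evaluates the product and improves the worst-case exponent $1$.

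We find the optimal exponent for every sweep of $m\ge2$ proximal steps whose fixed coefficient matrix $M$ is admissible (Definition 1). Let $\omega$ be the largest argument of $v^*Mv$ over complex vectors $v\neq0$ whose entries sum to zero, and put
$$p=2-\frac{2\omega}{\pi}.$$
If $T$ has a fixed point, a strongly convergent viscosity algorithm has residual $O(N^{-p})$ (Theorem 1). In dimension at least $24N+30$, no deterministic method that only evaluates $T$ has a better worst-case order (Theorem 2). The lower bound covers Algorithm 1, multi-step inertia and Anderson acceleration. It does not cover methods that call the individual steps separately.

The upper bound uses the multiplier technique of Zames and Falb [15], in the exponentially weighted form of Lessard et al. [16]. The new point is that a multiplier of fractional order $p-1$ exactly compensates for the asymmetry of $M$. A recursion related to recursive regularization [17] then removes a logarithmic factor. The lower bound combines a construction of eigenvalues with Szegő's inequality at a corner [18] and Nemirovsky's rotation argument [19].

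Section 2 collects definitions and lemmas. Section 3 contains the algorithm and the two bounds. Section 4 treats problem (1), and Section 5 concludes.

## 2. Preliminaries

We write $F(T)$ for the fixed point set of $T$, $P_C$ for the projection onto $C$, and $\mathbf 1$ for a vector of ones. Complex powers are principal, and complex inner products are linear in the first argument. The first two lemmas are standard.

**Lemma 1** ([20]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive, $A=I-T$ and $\eta>0$. Then $J_\eta=(I+\eta A)^{-1}$ is everywhere defined, is nonexpansive and fixes $F(T)$. In particular,*
$$\|x-J_\eta b\|\le\|x+\eta Ax-b\|\qquad(x,b\in\mathcal H). \tag{3}$$
*If $F(T)\ne\emptyset$, then $J_\eta b\to P_{F(T)}b$ strongly as $\eta\to\infty$.*

**Lemma 2** ([2,20]). *Let $\phi$ be convex with an $L$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and put $\Phi=\phi+\psi$.*

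1. *The mapping $I-\nabla\phi/L$ is a proximity operator.*
2. *For $0<\lambda<2/L$, the mapping $U=\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\phi)$ is averaged, $F(U)=\arg\min\Phi$, and for all $x,z$,*
$$\lambda\big(\Phi(Ux)-\Phi(z)\big)\le\langle x-Ux,x-z\rangle-(1-\lambda L/2)\|x-Ux\|^2. \tag{4}$$
3. *If two averaged mappings have a common fixed point, the fixed points of their product are their common fixed points.*
4. *For $\mathcal F$ as in (1) and $0<\sigma\le2/(L_{\mathcal F}+\rho)$, the mapping $I-\sigma\nabla\mathcal F$ is a contraction.*

We describe a sweep by a matrix, as is done for frugal splittings [21].

**Definition 1.** A real lower triangular $m\times m$ matrix $M$ is *admissible* if $M+M^\top-\mathbf 1\mathbf 1^\top$ is positive definite. Given proper, convex and lower semicontinuous functions $h_1,\dots,h_m$, their *$M$-sweep* is
$$Tx=x-\sum_{i=1}^m g_i,\qquad\text{where}\quad u_i=x-\sum_{j\le i}M_{ij}g_j,\quad g_i\in\partial h_i(u_i). \tag{5}$$
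For $m\ge2$, we set
$$\omega=\max\{|\arg(v^*Mv)|:\ v\in\mathbb C^m\setminus\{0\},\ \mathbf 1^\top v=0\},\qquad p=2-\frac{2\omega}\pi,\qquad \nu=p-1.$$

Admissibility gives $M_{ii}>0$, $0\le\omega<\pi/2$ and $0<\nu\le1$. The vectors $u_i=u_i(x)$ and $g_i=g_i(x)$ are determined successively, since $u_i=\operatorname{prox}_{M_{ii}h_i}(x-\sum_{j<i}M_{ij}g_j)$.

**Lemma 3.** *Every sweep with an admissible matrix is nonexpansive. Moreover, the following are sweeps with admissible matrices:*

1. *$(1-t)I+t\operatorname{prox}_h$ for $0<t<2$, with matrix $(1/t)$;*
2. *$(1-t)I+tT$ for $0<t\le1$ and an $M$-sweep $T$, with matrix $M/t$;*
3. *$T''T'$ for an $M'$-sweep $T'$ and an $M''$-sweep $T''$, with matrix $\begin{pmatrix}M'&0\\ \mathbf 1\mathbf 1^\top&M''\end{pmatrix}$.*

**Proof.** Let $\Delta$ denote the difference of a quantity at two inputs, and put $a=\sum_i\Delta g_i$. Monotonicity of $\partial h_i$ gives
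$$\langle\Delta x,a\rangle\ge\sum_{i,j}M_{ij}\langle\Delta g_j,\Delta g_i\rangle\ge\tfrac12\|a\|^2.$$
Hence $\|\Delta x-a\|\le\|\Delta x\|$. Statements 1 and 2 follow by multiplying the functions by $t$. In statement 3, the matrix is read off from (5), and $M+M^\top-\mathbf 1\mathbf 1^\top$ is block diagonal with positive definite blocks. □

For $\ell>0$, define the lens
$$\Lambda_\ell=\{0\}\cup\{\ell/(1+\varrho e^{\mathrm i\vartheta}):\ \varrho\ge0,\ |\vartheta|\le\omega\}.$$
The next lemma is a case of Szegő's inequality [18]. We include its short proof.

**Lemma 4.** *Every complex polynomial $Q$ of degree at most $n$, where $n\ge1$, satisfies*
$$|Q'(0)|\le E_n\max_{\Lambda_\ell}|Q|,\qquad E_n=2e(2n+1)^p/\ell.$$

**Proof.** The function $\xi/(\xi-\ell)$ maps the complement of $\Lambda_\ell$ in the Riemann sphere onto the open sector of half-angle $\pi-\omega=p\pi/2$. Put $S=(\xi/(\xi-\ell))^{1/p}$. Then $\Psi=(1+S)/(1-S)$ maps this complement conformally onto the exterior of the unit disc and fixes $\infty$. By the maximum principle, $|Q|\le|\Psi|^n\max_{\Lambda_\ell}|Q|$ outside $\Lambda_\ell$.

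At points of the circle $|\xi|=\frac\ell2(2n+1)^{-p}$ outside $\Lambda_\ell$, we have $|S|\le1/(2n+1)$ and hence $|\Psi|\le1+1/n$. Thus $|Q|\le e\max_{\Lambda_\ell}|Q|$ on the whole circle. Cauchy's estimate finishes the proof. □

## 3. Main Results

Throughout this section, $M$ is admissible, $m\ge2$, $T$ is an $M$-sweep and $A=I-T$.

We first construct the inertial coefficients. For $c,\theta\in(0,1)$, $|\zeta|<1$ and $s=1-\zeta$, put
$$Z(\zeta)=\frac1{1+cs^{-\nu}},\qquad K(\zeta)=\frac14\Big(\frac{\zeta}{1-\zeta}+\frac{\theta\zeta}{1-\theta\zeta}\Big),\qquad H(\zeta)=\frac{K(\zeta)}{Z(\zeta)}=\sum_{l\ge1}w_l\zeta^l.$$

**Lemma 5.** *There are $c,\theta\in(0,1)$, depending only on $M$, such that for all $|\zeta|<1$ and $v\in\mathbb C^m$, with $a=\mathbf 1^\top v$,*
$$\operatorname{Re}\big(Z\,v^*Mv+K|a|^2\big)\ge\frac{1-|\zeta|^2}{8|s|^2}|a|^2. \tag{6}$$

**Proof.** By admissibility, $\operatorname{Re}v^*Mv\ge\frac12|a|^2+\epsilon|v|^2$ for some $\epsilon>0$. The vector $v_0=v-a\mathbf 1/m$ has sum zero, and
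$$|v^*Mv-v_0^*Mv_0|\le2\|M\||v||a|.$$
Put $y=c\bar s^{-\nu}$. Since $\operatorname{Re}s>0$, we have $|\arg y|\le\nu\pi/2=\pi/2-\omega$. Therefore $\operatorname{Re}(y\,v_0^*Mv_0)\ge0$. Using $Z=(1+y)/|1+y|^2$ and setting $B=\|M\|^2/\epsilon$, we obtain
$$\operatorname{Re}(Z\,v^*Mv)\ge\frac{\frac12|a|^2+\epsilon|v|^2-2\|M\||y||v||a|}{|1+y|^2}\ge\frac{\frac12-B|y|^2}{|1+y|^2}|a|^2.$$
The last fraction is always at least $-B$, because $\operatorname{Re}y\ge0$. It is at least $1/4$ when $|y|\le\epsilon_0$, for some $\epsilon_0\in(0,1)$ depending only on $B$. Furthermore,
$$\operatorname{Re}K=\frac{1-|\zeta|^2}{8|s|^2}+\frac{1-\theta^2|\zeta|^2}{8|1-\theta\zeta|^2}-\frac14.$$
The middle term is positive, and at $\zeta=1$ it equals $(1+\theta)/(8(1-\theta))$. Choose $\theta$, and then $s_0\in(0,1)$, so that this term exceeds $B+1/4$ for $|s|\le s_0$. This gives (6) for $|s|\le s_0$, whatever $c$ is. Finally take $c=\epsilon_0s_0^\nu$. For $|s|>s_0$ we have $|y|\le\epsilon_0$, and (6) follows again. □

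Fix these $c$ and $\theta$. We record three elementary properties.

First, $1-s^\nu$ has nonnegative Taylor coefficients with sum one, because $0<\nu\le1$. Expanding $1-Z=c/(1+c-(1-s^\nu))$ as a geometric series gives
$$Z(\zeta)=1-\sum_{l\ge0}\kappa_l\zeta^l,\qquad\kappa_l\ge0,\qquad\sum_l\kappa_l=1. \tag{7}$$

Second, the inequalities $\operatorname{Re}s^{-\nu}\ge0$, $|s|\le2$ and $|s|\le2|1-\theta\zeta|$ give
$$|Z|\le|s|^\nu/c,\qquad |H|\le3|s|^{-1-\nu}. \tag{8}$$

Third, $w_l>0$ and $H(q)\ge\frac{cq}4(1-q)^{-p}$ on $(0,1)$. Hence for each $\eta\ge1$ there is a unique $q\in(0,1)$ with $H(q)=\eta$. Treating $q\ge1/2$ and $q<1/2$ separately, we find
$$(1-q)^{-1}\le(8\eta/c)^{1/p}. \tag{9}$$

**Algorithm 2** (Fractional inertial iteration for $J_\eta b$).

1. **Input.** Take $y_0,b\in\mathcal H$ and $\eta\ge1$. Let $H(q)=\eta$, $r=y_0+\eta Ay_0-b$ and $\bar y_0=y_0$.
2. For $k\ge1$, put $d_k=q^k(1+k(1-q))$ and compute
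$$\begin{cases}y_k=y_0-(1-d_k)r-\displaystyle\sum_{l=1}^{k-1}w_lq^l\,(Ay_{k-l}-Ay_0),\\[2mm] \bar y_k=q\bar y_{k-1}+(1-q)y_k.\end{cases}$$

Computing $\bar y_n$ takes $n$ evaluations of $T$.

**Lemma 6.** *Algorithm 2 satisfies $\|\bar y_n-J_\eta b\|\le(52/c)\,q^{n/2}\|r\|$ for all $n\ge1$.*

**Proof.** Put $y^\star=J_\eta b$ and $\tau=1-q$. For $k\le0$, set $y_k=y_0$ and $d_k=1$. Define
$$e_k=y_k-y^\star,\quad X_{i,k}=u_i(y_k)-u_i(y^\star),\quad G_{i,k}=g_i(y_k)-g_i(y^\star),\quad a_k=\sum_iG_{i,k}.$$
Since $\sum_lw_lq^l=\eta$ and $y^\star=b-\eta Ay^\star$, for all $k\in\mathbb Z$ we have
$$e_k=d_kr-\sum_{l\ge1}w_lq^la_{k-l},\qquad X_{i,k}=e_k-\sum_jM_{ij}G_{j,k}. \tag{10}$$

*Step 1: a consequence of convexity.* Fix $i$ and put
$$D_k=h_i(u_i(y_k))-h_i(u_i(y^\star))-\langle g_i(y^\star),X_{i,k}\rangle,\qquad D'_k=\langle X_{i,k},G_{i,k}\rangle-D_k.$$
The subgradient inequality gives $D_k\ge0$, $D'_k\ge0$ and $\langle X_{i,k-l},G_{i,k}\rangle\le D_{k-l}+D'_k$. Hence, for $l\ge0$,
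$$\sum_{k\le n}q^{l-k}\langle X_{i,k-l},G_{i,k}\rangle\le\sum_{k\le n}q^{-k}(D_k+D'_k)=\sum_{k\le n}q^{-k}\langle X_{i,k},G_{i,k}\rangle.$$
The series converge absolutely, because the sequences are constant for $k\le0$. Averaging with the weights in (7) gives
$$\sum_{k\le n}q^{-k}\Big\langle X_{i,k}-\sum_{l\ge0}\kappa_lq^lX_{i,k-l},\,G_{i,k}\Big\rangle\ge0. \tag{11}$$

*Step 2: transforms.* For $k>n$, replace $G_{i,k}$ and $a_k$ by zero, and redefine $e_k$ and $X_{i,k}$ by (10). Nothing changes for $k\le n$, and (11) becomes a sum over $\mathbb Z$.

For a sequence $x$, put $\hat x(\zeta)=\sum_kq^{-k}x_k\zeta^k$ on the circle $|\zeta|=\sqrt q$. Vector-valued transforms take values in the complexification of $\mathcal H$. All transforms below converge absolutely. Let $\int$ denote the mean over this circle, and let $\|\cdot\|_2$ be the corresponding $L^2$ norm. Then
$$\sum_kq^{-k}\langle x_k,x'_k\rangle=\int\langle\hat x,\hat x'\rangle,\qquad\|x_n\|\le q^{n/2}\int\|\hat x\|. \tag{12}$$
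Convolution with $(w_lq^l)$ becomes multiplication by $H$, so $\hat e=\hat d\,r-H\hat a$. The sequence $d$ is the convolution of $(\tau^2(l+1)q^l)_{l\ge0}$ with the indicator of $\{k\le0\}$. Since $q/\zeta=\bar\zeta$, we obtain the first of the relations
$$\hat d=\frac{\tau^2}{s^2\bar s},\qquad|s|\ge1-\sqrt q\ge\frac\tau2,\qquad\int|s|^{-2}=\frac1\tau. \tag{13}$$

*Step 3: the estimate.* Sum (11) over $i$, and use (7), (10), (12) and $ZH=K$. This gives
$$\operatorname{Re}\int\Big(Z\sum_{i,j}M_{ij}\langle\hat G_j,\hat G_i\rangle+K\|\hat a\|^2\Big)\le\operatorname{Re}\int Z\hat d\,\langle r,\hat a\rangle.$$
Apply (6) to each coordinate in an orthonormal basis. The left side is then at least $\frac\tau8\|\hat a/s\|_2^2$. The right side is at most $\|r\|\,\|sZ\hat d\|_2\|\hat a/s\|_2$. By (8) and (13),
$$\|\hat a/s\|_2\le\frac{8\tau}c\Big(\frac2\tau\Big)^{1-\nu}\tau^{-1/2}\|r\|,\qquad\|H\|_2\le3\Big(\frac2\tau\Big)^\nu\tau^{-1/2}.$$
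Finally, $\bar y_n-y^\star=\tau\sum_{l\ge0}q^le_{n-l}$ is the $n$th term of the sequence with transform $\tau\hat e/s$. Therefore
$$q^{-n/2}\|\bar y_n-y^\star\|\le\tau^3\|r\|\int|s|^{-4}+\tau\|H\|_2\|\hat a/s\|_2\le\Big(4+\frac{48}c\Big)\|r\|.\qquad\square$$

Lemma 6 turns a small residual $r$ into a small distance. The converse estimate loses a factor of order $\eta$. To avoid this loss, we surround each run with two cheaper runs at a smaller value of $\eta$.

**Algorithm 3** (Fractional inertial viscosity method).

1. **Input.** Take $x_0\in\mathcal H$ and a contraction $f:\mathcal H\to\mathcal H$ with constant $\gamma\in[0,1)$. For $j\ge0$, put
$$\delta=\frac{1-\gamma}4,\qquad\eta_j=16^j,\qquad H(q_j)=\eta_j,\qquad n_j=\Big\lceil\frac2{1-q_j}\log\frac{52\cdot10^4}{c\delta}\Big\rceil.$$
2. Define procedures $S_j$ and $W_j$ recursively by
$$S_0(x,b)=x,\qquad S_j(x,b)=W_{j-1}\Big(x,\,x+\frac{b-x}{16}\Big)\ \ (j\ge1),\qquad W_j(x,b)=S_j(\bar y_{n_j},b).$$
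Here $\bar y_{n_j}$ is produced by Algorithm 2 with input $y_0=S_j(x,b)$, $b$ and $\eta_j$.
3. For $j\ge0$, compute $x_{j+1}=W_j(x_j,f(x_j))$.

**Lemma 7.** *For all $x,b\in\mathcal H$ and $j\ge0$, the point $x^+=W_j(x,b)$ satisfies*
$$\|x^++\eta_jAx^+-b\|\le\delta\|x-J_{\eta_j}b\|. \tag{14}$$
*It is computed with at most $C_1\eta_j^{1/p}$ evaluations of $T$, where $C_1$ depends only on $M$ and $\gamma$.*

**Proof.** Put $u=J_{\eta_j}b$ and $\mathcal R(y)=y+\eta_jAy-b$. We prove (14) by induction, together with
$$\|\mathcal R(S_j(x,b))\|\le100\|x-u\|\qquad\text{for all }x,b. \tag{15}$$
For $j=0$, (15) holds because $A$ is $2$-Lipschitz.

Let $j\ge1$. Put $b'=x+(b-x)/16$, $u'=J_{\eta_{j-1}}b'$ and $y=S_j(x,b)$. Since $u=J_{\eta_{j-1}}(u+(b-u)/16)$, we have $\|u'-u\|\le\|x-u\|$. Thus $\|x-u'\|\le2\|x-u\|$. By induction, the vector $r'=y+\eta_{j-1}Ay-b'$ has norm at most $2\|x-u\|$. By (3), $\|y-x\|\le4\|x-u\|$. The identity $\mathcal R(y)=16r'-15(y-x)$ now gives (15).

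For any $j\ge0$, apply (15), Lemma 6 and (15) again:
$$\|\mathcal R(x^+)\|\le100\|\bar y_{n_j}-u\|\le10^{-2}\delta\|\mathcal R(S_j(x,b))\|\le\delta\|x-u\|.$$

By (9), we can choose $C_1$ with $n_j\le\frac12C_1\eta_j^{1/p}$ for all $j$. The cost of $W_j$ is $n_j$ plus twice the cost of $W_{j-1}$, the latter being zero for $j=0$. Since $16^{1/p}\ge4$, the cost bound follows by induction. □

**Theorem 1.** *Let $M$ be admissible with $m\ge2$, and let $T$ be an $M$-sweep with $F(T)\ne\emptyset$. Let $z_N$ be the last iterate $x_j$ that Algorithm 3 has completed after $N$ evaluations of $T$. Then $z_N$ converges strongly to the unique point $x^\star=P_{F(T)}f(x^\star)$, and*
$$\|z_N-Tz_N\|\le C\,\frac{\|x_0-x^\star\|+\|f(x^\star)-x^\star\|}{N^{p}}\qquad(N\ge1),$$
*where $C$ depends only on $M$ and $\gamma$. In particular, the choice $f\equiv x_0$ gives $\|z_N-Tz_N\|\le C_M\operatorname{dist}(x_0,F(T))\,N^{-p}$.*

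**Proof.** The point $x^\star$ exists and is unique because $P_{F(T)}f$ is a contraction. Put
$$v_j=J_{\eta_j}f(x_j),\qquad\epsilon_j=\|J_{\eta_j}f(x^\star)-x^\star\|.$$
By Lemma 1, $\epsilon_j\le\|f(x^\star)-x^\star\|$, $\epsilon_j\to0$, and $\|v_j-x^\star\|\le\gamma\|x_j-x^\star\|+\epsilon_j$. By (3) and (14), $\|x_{j+1}-v_j\|\le\delta\|x_j-v_j\|$. Hence
$$\|x_{j+1}-x^\star\|\le\delta\|x_j-x^\star\|+(1+\delta)\|v_j-x^\star\|\le\frac{1+\gamma}2\|x_j-x^\star\|+2\epsilon_j.$$
It follows that $x_j\to x^\star$, and that
$$\|x_j-x^\star\|\le D:=\max\Big\{\|x_0-x^\star\|,\ \frac{4\|f(x^\star)-x^\star\|}{1-\gamma}\Big\}.$$
The points $f(x_j)$ and $v_j$ also lie within distance $D$ of $x^\star$. Thus (14) gives
$$\eta_j\|Ax_{j+1}\|\le\delta\|x_j-v_j\|+\|f(x_j)-x_{j+1}\|\le3D.$$
Together with $\|Ax_0\|\le2D$, this shows that $\|Ax_j\|\le48D/\eta_j$ for all $j\ge0$.

By Lemma 7, computing $x_1,\dots,x_{j+1}$ takes at most $2C_1\eta_j^{1/p}$ evaluations. If $z_N=x_j$, then $N<2C_1\eta_j^{1/p}$. Therefore $\|Az_N\|\le48D(2C_1/N)^p$. □

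We now show that $p$ cannot be increased. We regard $\mathbb C^3$ as a real Hilbert space. A sweep of indicator functions of complex subspaces is then a complex linear mapping.

**Lemma 8.** *There is $\ell>0$, depending only on $M$, with the following property. For every $\xi\in\Lambda_\ell$, there are complex subspaces $V_1,\dots,V_m\subset\mathbb C^3$ such that the $M$-sweep of their indicator functions satisfies $A\mathbf e=\xi\mathbf e$, where $\mathbf e=(1,0,0)$.*

**Proof.** By scaling and, if necessary, conjugating an extremal vector, choose $v$ with $\mathbf 1^\top v=0$ and $v^*Mv=e^{\mathrm i\omega}$. If $\omega=0$, choose $v$ real. Put $b_j=\bar v_j(Mv)_j$, so that $\sum_jb_j=e^{\mathrm i\omega}$. Consider the system
$$\bar\alpha_j\big(1-(M\alpha)_j\big)=t_1b_j+t_2\bar b_j\qquad(j=1,\dots,m). \tag{16}$$
The real derivative of its left side at $\alpha=0$ is complex conjugation. By the inverse function theorem, for small real $t_1,t_2$ there is a unique small solution $\alpha\in\mathbb C^m$. It depends smoothly on $(t_1,t_2)$, and
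$$\Xi(t_1,t_2):=\sum_j\alpha_j=t_1e^{-\mathrm i\omega}+t_2e^{\mathrm i\omega}+O(t_1^2+t_2^2).$$
For $t_1,t_2\ge0$, put
$$g_j=(\alpha_j,\sqrt{t_1}\,v_j,\sqrt{t_2}\,\bar v_j),\qquad u_j=\mathbf e-\sum_kM_{jk}g_k,\qquad V_j=(\mathbb Cg_j)^\perp.$$
Equation (16) says that $u_j\in V_j$, and $g_j$ is normal to $V_j$. Thus (5) holds at $\mathbf e$, and $A\mathbf e=\sum_jg_j=\Xi\,\mathbf e$.

It remains to show that these values of $\Xi$ cover a lens. If $\omega=0$, then $\alpha$ is real by uniqueness. Hence $\Xi(t_1,0)$ covers an interval $[0,\ell]=\Lambda_\ell$.

If $\omega>0$, then $\Xi$ is a local diffeomorphism at the origin. Its inverse at $\xi=\varrho e^{\mathrm i\vartheta}$ is
$$t_{1}=\frac{\varrho\sin(\omega-\vartheta)}{\sin2\omega}+O(\varrho^2),\qquad t_{2}=\frac{\varrho\sin(\omega+\vartheta)}{\sin2\omega}+O(\varrho^2).$$
For $0\ne\xi\in\Lambda_\ell$, the number $\ell/\xi-1$ lies in the closed sector of half-angle $\omega$. This gives $\varrho\le\ell$ and $\ell\sin(\omega\pm\vartheta)\ge\varrho\sin\omega$. Both leading terms are therefore at least $\varrho^2/(2\ell)$. For small $\ell$ they dominate the errors, so $t_1,t_2\ge0$. □

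A *deterministic $N$-sweep method* evaluates $T$ at $N$ points and returns a point $z$. Each query, and $z$ itself, may be an arbitrary function of the preceding answers.

**Theorem 2.** *Let $M$ be admissible with $m\ge2$. There is $c_M>0$ such that the following holds whenever $N\ge1$, $R>0$ and $\dim\mathcal H\ge24N+30$. For every deterministic $N$-sweep method, there are closed affine subspaces $C_1,\dots,C_m$, with a common point of norm $R$, such that on the $M$-sweep $T$ of their indicator functions the method returns a point $z$ with*
$$\|z-Tz\|\ge c_MR\,N^{-p}.$$

**Proof.** Take $\ell$ from Lemma 8 and put $n=2N+2$. Let $\mathcal P$ be the space of complex polynomials of degree at most $n$ that vanish at $0$, normed by $\max_{\Lambda_\ell}|Q|$. Its dual has real dimension $2n$. The dual unit ball is the convex hull of the unimodular multiples of evaluations at points of $\Lambda_\ell$.

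By Lemma 4, the functional $Q\mapsto Q'(0)/E_n$ belongs to this ball. Carathéodory's theorem and the Cauchy–Schwarz inequality give at most $2n+1$ points $\xi_l\in\Lambda_\ell$, and weights $a_l>0$ with sum one, such that
$$|Q'(0)|^2\le E_n^2\sum_la_l|Q(\xi_l)|^2\qquad(Q\in\mathcal P). \tag{17}$$

Take the direct sum of the examples of Lemma 8 for these $\xi_l$. Its real dimension is at most $6(2n+1)=24N+30$. Embed it in $\mathcal H$, and add its orthogonal complement to each of the $m$ subspaces. Call the resulting subspaces $V_i$, and let $I-A_0$ be their sweep. The vector $x^\circ=R(\sqrt{a_l}\,\mathbf e)_l$ has norm $R$. For real $Q\in\mathcal P$,
$$\|Q(A_0)x^\circ\|^2=R^2\sum_la_l|Q(\xi_l)|^2\ge R^2|Q'(0)|^2/E_n^2. \tag{18}$$

Let $\mathcal K_j$ be the real span of $A_0x^\circ,\dots,A_0^jx^\circ$, with $\mathcal K_0=\{0\}$. Then $\dim\mathcal K_j=j$ for $j\le n$. Otherwise a nonzero $Q\in\mathcal P$ would vanish at every $\xi_l$. After division by a power of $\xi$, its zero at the origin would be simple, contradicting (17).

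For an orthogonal operator $O$, the affine subspaces $O(x^\circ+V_i)$ contain $Ox^\circ$. Their sweep $T_O$ satisfies
$$x-T_Ox=OA_0(O^\top x-x^\circ).$$
Write $y_1,\dots,y_N$ for the queries and $y_{N+1}$ for the output. We construct $O_k$ such that, on $T_{O_k}$, the method produces $y_j\in O_k\mathcal K_{2j-1}$ for all $j\le k$. Start with $O_0=I$.

Suppose $O_k$ is given and $k\le N$. Every orthogonal operator that agrees with $O_k$ on $\mathcal K_{2k}$ yields the same first $k$ answers, and hence the same $y_{k+1}$. Among these operators, choose $O_{k+1}$ to map a unit vector of $\mathcal K_{2k+1}\cap\mathcal K_{2k}^\perp$ to the direction of the component of $y_{k+1}$ orthogonal to $O_k\mathcal K_{2k}$. If that component is zero, keep $O_k$. This completes the induction.

For $O=O_{N+1}$, the output is $z=OP(A_0)x^\circ$, where $P$ is a real polynomial of degree at most $2N+1$ with $P(0)=0$. Apply (18) to $Q(\xi)=\xi(P(\xi)-1)$. We obtain
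$$\|z-T_Oz\|\ge\frac R{E_n}=\frac{\ell R}{2e(4N+5)^p}\ge\frac{\ell R}{162e\,N^p}.\qquad\square$$

We call $p$ the *optimal exponent*, in the sense of Theorems 1 and 2. It equals $2$ exactly when the bilinear form of $M$ is symmetric on $\mathbf 1^\perp$. The angle $\omega$ belongs to the scheme, and differs in general from the angle of the numerical range of $I-T$. For example, $\omega=0$ for two linear projections, although their product need not be self-adjoint.

**Corollary 1.** *Let $m\ge2$ and $0<t<2$. For products of $m$ mappings $(1-t)I+t\operatorname{prox}_{h_i}$, the optimal exponent is*
$$p=2-\frac2\pi\arctan\Big(\frac t{2-t}\cot\frac\pi m\Big).$$
*In particular, it is $1+2/m$ for products of $m$ proximity operators, and also for products of $m$ projections onto closed convex sets.*

**Proof.** By Lemma 3, $M_{jj}=1/t$ and all entries below the diagonal equal $1$. A vector with sum zero can be written as $v_j=b_j-b_{j-1}$, where $b$ is $m$-periodic. Then
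$$v^*Mv=\sum_j\bar v_jb_j+(1/t-1)|v|^2.$$
On $\mathbf 1^\perp$, the discrete Fourier basis diagonalizes this form, with eigenvalues
$$\frac1{1-e^{-2\pi\mathrm ik/m}}+\frac1t-1=\frac{2-t}{2t}-\frac{\mathrm i}2\cot\frac{\pi k}m\qquad(k=1,\dots,m-1).$$
Hence $\tan\omega=\frac t{2-t}\cot\frac\pi m$. For $t=1$, the examples in Theorem 2 are products of projections. □

Thus the optimal exponents for two, three and four sets are $2$, $5/3$ and $3/2$. The upper bounds do not require the sets to intersect, as long as the product has a fixed point. By Lemma 2, the corollary also covers one pass of the incremental gradient method with step size $t/L$.

## 4. Application to Convex Bilevel Optimization Problems

We return to the sweep used in [5].

**Theorem 3.** *Let $T$ be given by (2), with fixed $\beta_j\in[0,1)$ and $t_j=\lambda_jL_j\in(0,2)$. Then $T$ is a sweep with an admissible matrix, and*
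$$p=2-\frac2\pi\arcsin\sqrt{\frac{(1-\beta_2)t_1+(1-\beta_1)t_2}{4(1-\beta_1\beta_2)}}. \tag{19}$$
*Let $z_N$ be generated by Algorithm 3 with $f=I-\sigma\nabla\mathcal F$, where $0<\sigma\le2/(L_{\mathcal F}+\rho)$.*

1. *If $F(T)\ne\emptyset$, then $z_N$ converges strongly to the minimizer $x^\star$ of $\mathcal F$ over $F(T)$, and $\|z_N-Tz_N\|=O(N^{-p})$.*
2. *If $\Gamma\ne\emptyset$, then $x^\star$ solves (1). With $\Phi_j=\phi_j+\psi_j$,*
$$\Phi_1(U_1z_N)-\min\Phi_1=o(N^{-p}),\qquad\Phi_2(U_2T_1z_N)-\min\Phi_2=o(N^{-p}).$$
3. *Let $\dim\mathcal H\ge24N+30$, $R>0$ and $\mathcal F=\frac12\|\cdot\|^2$. Every deterministic $N$-sweep method has residual at least $c_MRN^{-p}$ on some problem (1) with these parameters, $\Gamma\neq\emptyset$ and $\|x^\star\|\le R$.*

**Proof.** By Lemma 2, $I-\lambda_j\nabla\phi_j$ is a proximity operator relaxed with parameter $t_j$. Put $r_j=1/(1-\beta_j)$. Lemma 3 shows that $T$ has the admissible matrix
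$$M=\begin{pmatrix}r_1/t_1&0&0&0\\ r_1&r_1&0&0\\ 1&1&r_2/t_2&0\\ 1&1&r_2&r_2\end{pmatrix}.$$
For $v$ with sum zero, put $a=v_1+v_2=-(v_3+v_4)$. Then
$$v^*Mv=r_1\Big(\frac{|v_1|^2}{t_1}-\bar v_1a\Big)+r_2\Big(\frac{|v_3|^2}{t_2}+\bar v_3a\Big)+(r_1+r_2-1)|a|^2.$$
For $|\vartheta|<\pi/2$ and fixed $a$, the minimum of $\operatorname{Re}(e^{\mathrm i\vartheta}v^*Mv)$ over $v_1,v_3$ is
$$\Big((r_1+r_2-1)\cos\vartheta-\frac{r_1t_1+r_2t_2}{4\cos\vartheta}\Big)|a|^2.$$
By the definition of $\omega$, this is nonnegative for all $a$ exactly when $|\vartheta|\le\pi/2-\omega$. Hence $\sin^2\omega=(r_1t_1+r_2t_2)/(4(r_1+r_2-1))$, which gives (19).

Statement 1 follows from Theorem 1. Indeed, $x^\star=P_{F(T)}(x^\star-\sigma\nabla\mathcal F(x^\star))$ is the optimality condition for $\mathcal F$ on $F(T)$.

For statement 2, Lemma 2 gives $F(T)=\Gamma$. Let $U_j$ be $\alpha$-averaged with $\alpha<1$, and put $\Delta=\langle x-U_jx,x-x^\star\rangle$. Then $\|x-U_jx\|^2\le2\alpha\Delta$, so
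$$\|x-x^\star\|^2-\|T_jx-x^\star\|^2\ge2(1-\beta_j)(1-\alpha)\Delta.$$
By (4), $\Delta\ge\lambda_j(\Phi_j(U_jx)-\min\Phi_j)$. Apply these inequalities with $j=1$, $x=z_N$ and with $j=2$, $x=T_1z_N$, and add them. Both objective gaps are then bounded by a constant multiple of
$$\|z_N-x^\star\|^2-\|Tz_N-x^\star\|^2\le2\|z_N-Tz_N\|\,\|z_N-x^\star\|=o(N^{-p}).$$

For statement 3, take $C_1,\dots,C_4$ from Theorem 2. Let $\phi_j=\frac{L_j}2\operatorname{dist}^2(\cdot,C_{2j-1})$, and let $\psi_j$ be the indicator function of $C_{2j}$. Then $I-\nabla\phi_j/L_j=P_{C_{2j-1}}$, so (2) is the sweep of Theorem 2. The common point of the four sets lies in $\Gamma$ and has norm $R$. □

For $\lambda_j=1/L_j$ and $\beta_j=0$, formula (19) gives $p=3/2$. The exponent tends to $2$ as both step sizes tend to zero, but it is less than $2$ for all positive step sizes.

As an example, consider the LASSO classification model of [5] with data at two sites. Then $\phi_j(x)=\|\mathbf A_jx-\mathbf Q_j\|^2$, and $\psi_j$ is a positive multiple of $\|x\|_1$ on $\mathbb R^d$. The two problems need not have a common minimizer. Nevertheless, statement 1 always applies when $\lambda_j\le1/L_j$. To see this, note that (4) with $z=0$ gives
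$$\|U_jx\|^2\le\|x\|^2-2\lambda_j\big(\Phi_j(U_jx)-\Phi_j(0)\big).$$
Since $\Phi_j$ is coercive, every sufficiently large closed ball about the origin is invariant under $U_1$ and $U_2$, and hence under $T$. Brouwer's theorem gives $F(T)\ne\emptyset$.

## 5. Conclusions

Every admissible sweep with a fixed point can be accelerated beyond the $N^{-1}$ rate of general nonexpansive mappings. For deterministic methods that only evaluate the sweep, the optimal dimension-free order is $N^{-(2-2\omega/\pi)}$. Nonlinear problems have the same exponent as affine ones, and strong convergence to the viscosity solution does not lower it.

These results count evaluations of the sweep. Algorithm 2 stores all residuals of its current run, the constants depend on $M$ and have not been optimized, and we make no claim about practical running times. Randomized methods, methods with bounded memory, and lower bounds for sweeps that repeat the same function are not treated here.

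## References

1. Chang, K.; et al. Distributed deep learning networks among institutions for medical imaging. *J. Am. Med. Inform. Assoc.* **2018**, *25*, 945–954.
2. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
3. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
4. Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. arXiv:1809.06250.
5. Thongpaen, P.; Inthakon, W.; Leerapun, T.; Suantai, S. A new accelerated algorithm for convex bilevel optimization problems and applications in data classification. *Symmetry* **2022**, *14*, 2617.
6. Merchav, R.; Sabach, S.; Teboulle, M. Dynamic FISTA for convex composite bi-level optimization. arXiv:2407.21221.
7. Boţ, R.I.; Chenchene, E.; Csetnek, E.R.; Hulett, D.A. Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389.
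8. Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.
9. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
10. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
11. Lee, J.; Park, C.; Ryu, E.K. A geometric structure of acceleration and its role in making gradients small fast. In *Proceedings of NeurIPS*, 2021.
12. Baillon, J.-B.; Combettes, P.L.; Cominetti, R. There is no variational characterization of the cycles in the method of periodic projections. *J. Funct. Anal.* **2012**, *262*, 400–408.
13. Badea, C.; Seifert, D. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory* **2016**, *205*, 133–148.
14. Nevanlinna, O. *Convergence of Iterations for Linear Equations*; Birkhäuser: Basel, 1993.
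15. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
16. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
17. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Proceedings of NeurIPS*, 2018.
18. Szegő, G. Über einen Satz von A. Markoff. *Math. Z.* **1925**, *23*, 45–61.
19. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complexity* **1992**, *8*, 153–175.
20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
21. Morin, M.; Banert, S.; Giselsson, P. Frugal splitting operators: Representation, minimal lifting, and convergence. *SIAM J. Optim.* **2024**, *34*, 1595–1621.
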